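# POSITIVITY AS A SUBSTITUTE FOR SUPPORT INFORMATION IN THE DECONVOLUTION OF PROBABILITY DENSITIES

Claude

*Autonomous unpublished manuscript*

We study variational mollification for density deconvolution in $\mathbb R^d$, with a known square-integrable error density, when the minimization is restricted to nonnegative functions. This constraint changes the rates of convergence and can replace prior knowledge of the support. For band-limited errors, and for supersmooth errors of exponent greater than one, the estimator recovers a compactly supported density up to frequencies of order $\ln n/\ln\ln n$, beyond the reach of every linear filter. The constant is given by the Siciak extremal function of the unknown support. Under regularity conditions, met for instance by Gaussian errors and convex supports, the estimator attains on Sobolev balls the exact asymptotic minimax risk of the problem with known support. For compactly supported densities, it also attains the classical polynomial rate when the error characteristic function has power-type decay of order greater than $d/2$, with a matching lower bound only on a thick set. For arbitrary errors, we obtain rates under Carleman's moment condition. Throughout, the order of the mollifier must not exceed the smoothness of the density.

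## 1. INTRODUCTION

Most deconvolution estimators multiply the empirical characteristic function by a filter. Examples are the deconvolution kernels (Stefanski and Carroll, 1990), the spectral cutoff (Johannes, 2009), and the variational mollification of Hohage, Maréchal, Simar, and Vanhems (2024), hereafter HMSV. The latter authors recover the rates of Fan (1991) and identify the Besov–Nikolskiĭ spaces as the largest sets on which their bias bounds hold. They also point to two advantages of the variational form: it remains defined when the error characteristic function vanishes, and it accepts a nonnegativity constraint. Their rates cover neither situation, and they describe the constrained analysis as much harder. The rates of Karamehmedović, Maréchal, and Petrov (2026) on the circle also concern the linear method.

Constrained Tikhonov regularization has been analyzed under abstract source conditions (see Neubauer, 1988, and the survey by Clason, Kaltenbacher, and Resmerita, 2018). Positivity is known to increase resolution for sparse objects (Donoho et al., 1992; Morgenshtern and Candès, 2016). For smooth densities, faster rates have come from estimators built around the support or the tails. Meister (2007) obtained the rate $(\ln\ln n/\ln n)^{2u}$ for compactly supported densities of smoothness $u$ by polynomial extrapolation of the characteristic function. Gassiat, Le Corff, and Lehéricy (2022) extended this approach to unknown errors and adapted to the tails by model selection. Wu and Yang (2020) obtained related Wasserstein bounds from moments. In dimension one, periodic zeros of the error characteristic function can slow down convergence (Hall and Meister, 2007), but specially designed kernels restore the classical rates under endpoint or moment conditions (Delaigle and Meister, 2011; Belomestny and Goldenshluger, 2021).

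In this paper, we show that the nonnegativity constraint produces such gains by itself. Our estimator is the modified mollification estimator of HMSV, with a Lévy mollifier of order $s$, computed over nonnegative functions. It receives no information on the support or the tails. For densities of smoothness $u>s$, we prove the following.

1. For supersmooth errors of exponent $a>1$, and for band-limited errors ($a=\infty$), a density supported in a compact set $K$ is recovered up to the frequency
$$\frac{\omega(K)}{4\pi(1-1/a)}\,\frac{\ln n}{\ln\ln n},$$
where $\omega(K)$ is a potential-theoretic constant, equal to $2/\operatorname{diam}K$ for convex bodies (Theorem 10). Under regularity conditions on the errors and on $K$, knowing $K$ cannot improve the worst-case risk over Sobolev balls, even by a constant factor (Theorem 12).
2. For compactly supported densities and power-type decay of order $a>d/2$, the rate $n^{-2u/(2u+2a+d)}$ holds for $u<2s+a$, with the lower bound on the error characteristic function required only on a thick set (Theorem 16). Its zeros may fill open sets.
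3. For every square-integrable error density, the rate is controlled by a partial sum of Carleman's series, provided that this series diverges (Theorem 4).

The logarithmic orders for compact supports and light tails are those of the works cited above. To our knowledge, the new points are that positivity suffices, the exact constant for general supports in any dimension, and polynomial rates with such general zero sets. The proofs rest on stability inequalities for differences of nonnegative functions. Like the Chebyshev–Markov–Stieltjes inequalities (see Akhiezer, 1965), these exploit positivity through polynomial majorants.

Section 2 defines the estimator and Section 3 contains the convergence results. Section 4 treats the choice of the regularization parameter, and Section 5 compares the estimator with linear filters. The stability inequalities are proved in Appendix A and the lower bounds in Appendix B.

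## 2. SETTING AND THE CONSTRAINED ESTIMATOR

### 2.1. The Deconvolution Problem

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. The random vectors $X$ and $\varepsilon$ are independent, with densities $f$ and $\gamma$ in $L^2(\mathbb R^d)$, and $\gamma$ is known. The density of $Y$ is $g=\gamma*f$. We write
$$\hat h(\xi)=\int e^{-2i\pi\langle x,\xi\rangle}h(x)\,\mathrm dx,\qquad \hat g_n(\xi)=\frac1n\sum_{j=1}^ne^{-2i\pi\langle Y_j,\xi\rangle},$$
so that $\mathrm E|\hat g_n-\hat g|^2=(1-|\hat g|^2)/n$.

The $L^2$-norm is denoted by $\|\cdot\|$, the cone of nonnegative functions in $L^2$ by $L^2_+$, and the complex polynomials of degree at most $k$ by $\mathcal P_k$. Let $B_r$ be the closed ball of radius $r$ centered at the origin, and set
$$K_\delta:=K+B_\delta,\qquad \|h\|_{[T]}^2:=\int_{B_T}|\hat h|^2,\qquad \ell_n:=\frac{\ln n}{\ln\ln n}.$$
We fix $r_0\in(0,1]$ such that $|\hat\gamma|\ge1/2$ on $B_{r_0}$. Then
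$$\|h\|_{[r_0]}\le2\|\gamma*h\|.\tag{1}$$
Positive constants $c,C$ may change from line to line. They may depend on $\gamma$ and on the fixed parameters of a statement, but never on $n$, $N$, or the individual functions involved.

### 2.2. Smoothness Classes

For $s\ge0$ and $T>0$, let
$$e_{f,s}(T):=\int_{|\xi|>T}\Big(\frac{|\xi|}{T}\Big)^{2s}|\hat f(\xi)|^2\,\mathrm d\xi,\qquad e_f:=e_{f,0}.$$
Thus $e_f(T)$ is the squared error of a spectral cutoff at $T$ with exact data. We use the norms
$$\|f\|^2_{B^u_{2,\infty}}:=\sup_{t>0}(1+t)^{2u}e_f(t),\qquad \|f\|_{H^u}^2:=\int(1+|\xi|)^{2u}|\hat f|^2,$$
the second one for all real $u$. Let $\mathcal B(u,L)$ be the set of densities with $\|f\|_{B^u_{2,\infty}}\le L$, and $\mathcal B_K(u,L)$ the subset of those supported in $K$. Integration by parts gives
$$e_{f,s}(T)\le\frac u{u-s}L^2T^{-2u}\qquad\text{for } f\in\mathcal B(u,L),\ s<u.\tag{2}$$

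### 2.3. Mollification Under a Positivity Constraint

For $s\ge0$ and $0<\lambda\le1$, let $m(t):=1-\exp(-\lambda t^s)$, and write $m(\xi)$ for $m(|\xi|)$. If $s>0$, then $m=1-\hat\varphi_\beta$, where $\varphi_\beta$ is the Lévy mollifier of order $s$ and $\lambda=\beta^s$. The value $s=0$ gives the Tikhonov penalty. The function $m$ is nondecreasing, and
$$\tfrac12\min(1,\lambda t^s)\le m(t)\le\lambda t^s,\qquad \frac{m(t)}{m(T)}\le\Big(\frac tT\Big)^s\quad(t\ge T>0).\tag{3}$$
The Hilbert norm $\|v\|_\lambda^2:=\|\gamma*v\|^2+\|m\hat v\|^2$ is equivalent to the $L^2$-norm by (1). Our estimator is
$$f_n^+:=\operatorname*{argmin}_{v\in L^2_+}\Big\{\|v\|_\lambda^2-\frac2n\sum_{j=1}^n(\gamma*v)(Y_j)\Big\}.\tag{4}$$
The linear term equals $2\int\hat\gamma\,\hat v\,\overline{\hat g_n}$ and is continuous in $v$ because $\gamma\in L^2$. Hence the minimizer exists, is unique, and depends continuously on the data. Without the constraint, its Fourier transform would be $\overline{\hat\gamma}\hat g_n/(|\hat\gamma|^2+m^2)$, which is the modified mollification filter of HMSV.

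Since $f\in L^2_+$, the first-order optimality condition shows that $h=f_n^+-f$ satisfies $\langle f_n^+,h\rangle_\lambda\le\int\hat\gamma\,\hat h\,\overline{\hat g_n}$. Subtracting $\langle f,h\rangle_\lambda$ yields
$$\|h\|_\lambda^2\le\int|\hat\gamma|\,|\hat g_n-\hat g|\,|\hat h|+\int m^2|\hat f|\,|\hat h|.\tag{5}$$

**Remark 1.** Only (5) and $f_n^+\ge0$ are used below. The results therefore persist if $L^2_+$ is replaced by a closed convex subset containing $f$, such as $\{v\in L^2_+:\int v\le1\}$.

## 3. CONVERGENCE ANALYSIS

### 3.1. From Stability to Risk Bounds

Let $\mathcal N(\lambda):=\int|\hat\gamma|^2/(|\hat\gamma|^2+m^2)$.

**PROPOSITION 2** (Risk bound). *Let $T\ge1$ and $\eta,\Lambda\ge0$ be such that*
$$\|v-f\|_{[T]}\le\eta+\Lambda\|\gamma*(v-f)\|\qquad\text{for all }v\in L^2_+.\tag{6}$$
*Then, with $\theta:=\Lambda\lambda T^s$,*
$$\big(\mathrm E\|f_n^+-f\|^2\big)^{1/2}\le(1+\theta)\Big[e_{f,s}(T)^{1/2}+\frac2\lambda\sqrt{\frac{\mathcal N(\lambda)}n}+\theta\|f\|+\sqrt{\eta\|f\|}\Big]+\eta.$$

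**Proof.** Let $h=f_n^+-f$ and $x=\|h\|_\lambda/m(T)$. By (6) and (3), $\|h\|_{[T]}\le\eta+\theta x$. Set
$$Z^2:=\int\frac{|\hat\gamma|^2|\hat g_n-\hat g|^2}{|\hat\gamma|^2+m^2},$$
so that $\mathrm EZ^2\le\mathcal N(\lambda)/n$. We split the last integral of (5) at $|\xi|=T$, apply the Cauchy–Schwarz inequality and (3), and divide by $m(T)^2$:
$$x^2\le\Big(\frac Z{m(T)}+e_{f,s}(T)^{1/2}\Big)x+\|f\|(\eta+\theta x).$$
Hence $x\le Z/m(T)+e_{f,s}(T)^{1/2}+\theta\|f\|+\sqrt{\eta\|f\|}$. Finally, $\|h\|\le\|h\|_{[T]}+x\le\eta+(1+\theta)x$ and $m(T)\ge\lambda/2$. □

In Sections 3.2 and 3.3, we take $\lambda=\lambda_n$, where
$$\mathcal N(\lambda_n)=n\lambda_n^2\,e^{-2\sqrt{\ln n}}.\tag{7}$$
For large $n$, this equation has a unique solution in $(0,1]$, since $\mathcal N$ is continuous, positive, and decreasing. The rule involves only $\gamma$, $s$, and $n$, and it makes the stochastic term in Proposition 2 equal to $2e^{-\sqrt{\ln n}}$. As $\mathcal N(\lambda)\le|B_1|+4\|\gamma\|^2\lambda^{-2}$, we always have $\lambda_n\le n^{-1/4+o(1)}$.

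### 3.2. Consistency and Rates for Arbitrary Errors

Let $1\le\rho_1\le\rho_2\le\cdots$, and let $\mathcal M(\rho)$ be the set of densities in $L^2$ such that
$$\int|x|^kf(x)\,\mathrm dx\le M_k:=\rho_1\cdots\rho_k\qquad(k\ge1).$$
We put $S(t):=\sum_{k\le t}1/\rho_k$. Carleman's condition reads $S(\infty)=\infty$.

**PROPOSITION 3** (Stability under Carleman's condition). *Suppose that $S(\infty)=\infty$, and fix $k>0$. For all large even $N$, every $f\in\mathcal M(\rho)$ satisfies (6) with*
$$T=S(N)/30,\qquad\eta=T^{-k},\qquad\Lambda=C^NN^N.$$

**THEOREM 4** (Arbitrary errors). *Let $\gamma$ be any density in $L^2$, and suppose that $S(\infty)=\infty$. With the choice (7), $\mathrm E\|f_n^+-f\|^2\to0$ for every $f\in\mathcal M(\rho)\cap H^s$. For $u>s$,*
$$\sup_{f\in\mathcal M(\rho)\cap\mathcal B(u,L)}\mathrm E\|f_n^+-f\|^2=O\big(S(\ell_n)^{-2u}\big).$$

**Proof.** Let $N$ be the largest even integer not exceeding $\ell_n/5$. In Proposition 3, $\Lambda\le n^{1/5+o(1)}$ and $T\le\ln n$, so that $\theta\le n^{-1/20+o(1)}$. Since $S(N)/N$ is nonincreasing, $T\ge cS(\ell_n)\to\infty$. Proposition 2 bounds the risk by $Ce_{f,s}(T)+C(1+\|f\|^2)T^{-k}$, with $k$ arbitrary. This gives consistency, and (2) gives the rate. □

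Tails of type $\exp(-|x|^p)$ correspond to $\rho_k=Ck^{1/p}$. The rate is then $\ell_n^{-2u(1-1/p)}$ for $p>1$, and $(\ln\ln n)^{-2u}$ for $p=1$. The estimator depends neither on $p$ nor on $u$.

**Remark 5.** Carleman's condition cannot be dropped, by the classical Denjoy–Carleman construction. Let $d=1$, let $\hat\gamma$ have compact support, and suppose that $S(\infty)<\infty$. Take a nonzero Schwartz function $\sigma\ge0$ with compact spectrum, and set
$$q(x)=\sigma(x)\prod_{k\ge1}\Big(\frac{\sin(x/\rho_k)}{x/\rho_k}\Big)^2.$$
Then $q$ has compact spectrum and $|x|^kq\le M_k\sigma$. For large $T$, the functions $q(x)(1\pm\cos2\pi Tx)$ have the same convolution with $\gamma$. Mixing small multiples of them with a smooth density on $[-1/2,1/2]$ gives two indistinguishable elements of $\mathcal M(\rho)$.

### 3.3. Exact Risk Under Exponential Decay

**Assumption 6.** Either there exist $a,\kappa\in(0,\infty)$ such that
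$$C^{-1}\exp(-\kappa|\xi|^a)\le|\hat\gamma(\xi)|^2\le C\exp(-\kappa|\xi|^a),\qquad\xi\in\mathbb R^d,\tag{8}$$
or $\hat\gamma$ has compact support, in which case we set $a=\infty$.

Under this assumption, $\mathcal N(\lambda)\le C(1+\ln(1/\lambda))^{d/a}$, and hence $\lambda_n\le n^{-1/2+o(1)}$.

**Definition 7.** The Siciak extremal function of a compact set $K\subset\mathbb R^d$ is
$$V_K(z):=\sup\Big\{\tfrac1k\ln|P(z)|:\ k\ge1,\ P\in\mathcal P_k,\ \sup_K|P|\le1\Big\},\qquad z\in\mathbb C^d.$$
Its sublevel sets are compact. We define
$$\omega(K):=\sup_{t>0}\ \frac t{\max\{|\operatorname{Im}z|:V_K(z)\le t\}}\in(0,\infty].\tag{9}$$
We call $K$ *stable* if it has nonempty interior and $\omega(K)$ is the infimum of $\omega(K')$ over compact sets $K'\subset\operatorname{int}K$.

**Example 8.** For an interval of length $2r$, the set $\{V_K\le t\}$ is an ellipse with minor semiaxis $r\sinh t$, so that $\omega(K)=1/r$. Projecting onto lines gives $\omega(K)\ge2/\operatorname{diam}K$ for every $K$. For a convex body, restriction to the complex line through a diameter gives equality. Convex bodies are stable, by dilation.

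Holes in the support can increase $\omega$. For $K=[-1,-r]\cup[r,1]$, the level set $\{V_K=t\}$ is given by $z^2=\cos^2\vartheta+r^2\sin^2\vartheta$ with $\operatorname{Im}\vartheta=t$. Letting $t\downarrow0$ gives $\omega(K)\ge1/(1-r)$.

For an arbitrary compact set $K$, the function $\delta\mapsto\omega(K_\delta)$ is monotone. Hence $K_\delta$ is stable for all but countably many $\delta>0$.

The next result uses the following condition, for some $b\in(0,1]$:
$$|\hat\gamma(\xi)|\ge C^{-N}\qquad\text{for all }N\ge1\text{ and }|\xi|\le r_0N^{1-b}.\tag{10}$$
Every error density satisfies it with $b=1$. Under Assumption 6 with $a>1$, it holds with $b=1-1/a$.

**PROPOSITION 9** (Stability for compact supports). *Suppose that (10) holds, that $K$ is compact, and that $0<\omega<\omega(K)$. For all large even $N$, every density $f\in L^2$ supported in $K$ satisfies (6) with*
$$T=\frac{\omega N}{2\pi},\qquad\eta=e^{-cN},\qquad\Lambda=C^NN^{bN}.$$

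Note that $v$ in (6) is only required to be nonnegative. It need not be supported near $K$, or even be integrable.

**THEOREM 10** (Resolution). *Suppose that Assumption 6 holds with $1<a\le\infty$, and let $b=1-1/a$. Let $K$ be compact, $0<\omega<\omega(K)$, and $T_n=\omega\ell_n/(4\pi b)$. With the choice (7), for all large $n$ and every density $f\in L^2$ supported in $K$,*
$$\big(\mathrm E\|f_n^+-f\|^2\big)^{1/2}\le(1+n^{-c})\,e_{f,s}(T_n)^{1/2}+C(1+\|f\|)\,e^{-\sqrt{\ln n}}.$$

**Proof.** Choose $\omega'\in(\omega,\omega(K))$, and let $N$ be the smallest even integer with $\omega'N/(2\pi)\ge T_n$. Proposition 9, applied with $\omega'$, gives (6) with $T=T_n$, $\eta\le e^{-c\ell_n}$, and $\Lambda=n^{\omega/(2\omega')+o(1)}$. Since $\lambda_n\le n^{-1/2+o(1)}$, we have $\theta\le n^{-c}$. Proposition 2 concludes the proof. □

For the lower bounds, we need to control the higher-order Fisher information of the errors.

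**Assumption 11.** For every $r>0$, there exists $C$ such that
$$\int\frac{|\partial^\alpha\gamma|^2}{\gamma*\mathbf 1_{B_r}}\le C^kk^{2k/a}\qquad\text{whenever }|\alpha|=k\ge1.\tag{11}$$

Lemma B.1 verifies this for the isotropic stable laws, including the Gaussian and Cauchy laws, and for the band-limited density $(\sin\pi x)^2/(\pi x)^2$ discussed by HMSV.

For a class $\mathcal F$, let
$$R_n^+(\mathcal F):=\sup_{f\in\mathcal F}\mathrm E\|f_n^+-f\|^2,\qquad R_n(\mathcal F):=\inf_{\tilde f_n}\sup_{f\in\mathcal F}\mathrm E\|\tilde f_n-f\|^2.$$
The infimum runs over all estimators, including those that depend on $\mathcal F$. We call $\mathcal B_K(u,L)$ *nondegenerate* if it contains a $C^\infty$ density of norm strictly less than $L$.

**THEOREM 12** (Exact minimax risk). *Suppose that Assumptions 6 and 11 hold with $1<a\le\infty$. Let $K$ be stable, let $u,L>0$, choose $\lambda$ by (7), and set*
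$$T_n^*:=\frac{\omega(K)}{4\pi(1-1/a)}\,\frac{\ln n}{\ln\ln n}.$$

*(i) Let $f_*\in H^u$ be a density supported in $K$, and let $\mathcal F$ consist of the densities supported in $K$ with $\|f-f_*\|_{H^u}\le L$. If $s\le u$, then*
$$\lim_{n\to\infty}(T_n^*)^{2u}R_n^+(\mathcal F)=\lim_{n\to\infty}(T_n^*)^{2u}R_n(\mathcal F)=L^2.$$

*(ii) If $\mathcal F=\mathcal B_K(u,L)$ is nondegenerate and $s<u$, then*
$$\lim_{n\to\infty}(T_n^*)^{2u}R_n(\mathcal F)=L^2,\qquad\limsup_{n\to\infty}(T_n^*)^{2u}R_n^+(\mathcal F)\le\frac u{u-s}L^2.$$

**Proof.** In case (i), $e_{f,s}(T)^{1/2}\le(L+o(1))T^{-u}$ uniformly over $\mathcal F$ as $T\to\infty$. In case (ii), we have (2). The upper bounds for $R_n^+$ follow from Theorem 10 on letting $\omega\uparrow\omega(K)$. The choice $s=0$ gives the upper bounds for $R_n$. The lower bounds are proved in Appendix B. □

With $s=0$, a single estimator is therefore asymptotically minimax on all these classes at once. The next result shows that the gain in rate stops at $a=1$.

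**PROPOSITION 13** (No gain in rate for $a\le1$). *Suppose that Assumptions 6 and 11 hold with $a\le1$, that $K$ is compact, that $\mathcal F=\mathcal B_K(u,L)$ is nondegenerate, and that $s<u$. With the choice (7), both $R_n^+(\mathcal F)$ and $R_n(\mathcal F)$ are of exact order $(\ln n)^{-2u/a}$.*

**Proof.** By (8), inequality (6) holds with $T=(\ln n/(2\kappa))^{1/a}$, $\eta=0$, and $\Lambda=Cn^{1/4}$. Proposition 2 and (2) give the upper bound. The lower bound is proved in Appendix B. □

### 3.4. Power-Type Decay With General Zero Sets

A measurable set $\Gamma\subset\mathbb R^d$ is *thick* if $\inf_\xi|\Gamma\cap(\xi+B_r)|>0$ for some $r$.

**Assumption 14.** There exist $a>d/2$ and a thick set $\Gamma$ such that
$$|\hat\gamma(\xi)|\le C(1+|\xi|)^{-a}\ \text{ on }\mathbb R^d,\qquad|\hat\gamma(\xi)|\ge c(1+|\xi|)^{-a}\ \text{ on }\Gamma.$$

This covers the uniform distribution on a ball, with $a=(d+1)/2$, and its convolution powers. For $d=a=1$, it also covers
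$$\hat\gamma(\xi)=\frac{\sin\pi\xi}{\pi\xi}\,\big(1-4\operatorname{dist}(\xi,\mathbb Z)\big)_+.\tag{12}$$
This is the characteristic function of a uniform variable plus an independent integer-valued one, and it vanishes on half of every unit interval.

**PROPOSITION 15** (One-sided stability). *Under Assumption 14, for every compact set $K$ there exists $C$ such that*
$$\|h\|_{H^{-a}}\le C\|\gamma*h\|$$
*for all real $h\in L^2$ that are nonnegative outside $K$.*

**THEOREM 16** (Convergence rate). *Suppose that Assumption 14 holds, that $K$ is compact, and that $s<u<2s+a$. For $\lambda=n^{-(s+a)/(2u+2a+d)}$,*
$$R_n^+\big(\mathcal B_K(u,L)\big)=O\big(n^{-2u/(2u+2a+d)}\big).$$

**Proof.** Let $T\ge1$, $\lambda=T^{-s-a}$, and $W^2:=(1+|\xi|)^{-2a}+m^2$. By (3), $W\ge cT^{-a}$ everywhere. Since $a>d/2$,
$$\|\hat\gamma/W\|^2\le CT^d+CT^{2a}\int_{|\xi|>T}|\xi|^{-2a}\,\mathrm d\xi\le CT^d.$$
Since $s<u<2s+a$, summation over dyadic shells gives
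$$\|m^2\hat f/W\|^2\le\lambda^4\int_{B_T}(1+|\xi|)^{4s+2a}|\hat f|^2+\lambda^2\int_{|\xi|>T}|\xi|^{2s}|\hat f|^2\le CT^{-2a-2u}.$$
The error $h=f_n^+-f$ is nonnegative outside $K$. With $Z_T:=\|\hat\gamma(\hat g_n-\hat g)/W\|$, Proposition 15 and (5) yield
$$\|W\hat h\|^2\le C\|h\|_\lambda^2\le C\big(Z_T+\|m^2\hat f/W\|\big)\|W\hat h\|.$$
Therefore
$$\|f_n^+-f\|\le C_1\big(T^aZ_T+T^{-u}\big),\qquad\mathrm EZ_T^2\le CT^d/n.\tag{13}$$
It remains to take $T=n^{1/(2u+2a+d)}$. □

Every $u>0$ is covered by a suitable $s$. For the examples above, the rate cannot be improved when $K$ is known.

**PROPOSITION 17** (Lower bound). *Let $\gamma=\gamma_0*\mu$, where $\mu$ is a probability measure and $\gamma_0$ is a compactly supported density with $|\hat\gamma_0|\le C(1+|\xi|)^{-a}$. If $\mathcal B_K(u,L)$ is nondegenerate, then $R_n(\mathcal B_K(u,L))\ge cn^{-2u/(2u+2a+d)}$ for large $n$.*

## 4. REGULARIZATION PARAMETER SELECTION

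The rule (7) needs no information on $f$. The choice in Theorem 16 involves $u$, and Lepskiĭ's principle removes this dependence at the same logarithmic cost as in HMSV (Thm. 21).

Let $T$ and $T'$ range over the powers of two in $[1,n]$. Denote by $f_{n,T}^+$ the estimator with $\lambda=T^{-s-a}$, let $\nu(T):=T^{a+d/2}n^{-1/2}\ln n$, and set
$$T^\star:=\min\big\{T:\ \|f_{n,T'}^+-f_{n,T}^+\|\le4\nu(T')\text{ for all }T'\ge T\big\}.$$

**COROLLARY 18.** *Under Assumption 14, for compact $K$ and $s<u<2s+a$,*
$$\sup_{f\in\mathcal B_K(u,L)}\mathrm E\|f_{n,T^\star}^+-f\|^2=O\Big(\big((\ln n)^2/n\big)^{2u/(2u+2a+d)}\Big).$$

**Proof.** Changing one observation changes $Z_T$ by at most $CT^{d/2}/n$. By (13) and the bounded differences inequality, the event that $C_1T^aZ_T\le\nu(T)$ on the whole grid has probability at least $1-e^{-c(\ln n)^2}$ for large $n$.

Let $T_0$ be the smallest grid point with $C_1T_0^{-u}\le\nu(T_0)$. On this event, $\|f_{n,T}^+-f\|\le2\nu(T)$ for all $T\ge T_0$. Hence $T^\star\le T_0$ and $\|f_{n,T^\star}^+-f\|\le6\nu(T_0)$, whose square has the announced order. On the complement, (13) and $Z_T\le CT^{d/2}$ bound the error by a fixed power of $n$. □

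## 5. COMPARISON WITH FILTER-TYPE METHODS

The following form of the bound of Watson and Leadbetter (1963) applies to all six linear methods tabulated by HMSV, with deterministic parameters.

**PROPOSITION 19.** *Let $n\ge2$, and let $\tilde f_n$ have Fourier transform $\Phi\hat g_n$, where the deterministic filter $\Phi\in L^2$ may depend on $n$ and on $f$. Then*
$$\mathrm E\|\tilde f_n-f\|^2\ge\frac13\int_{\{|\hat\gamma|^2\le1/n\}}|\hat f|^2.$$

**Proof.** With $\varsigma=(1-|\hat g|^2)/n$,
$$\mathrm E|\Phi\hat g_n-\hat f|^2=|\Phi\hat g-\hat f|^2+\varsigma|\Phi|^2\ge\frac{\varsigma}{\varsigma+|\hat g|^2}|\hat f|^2.$$
On the set in question, $|\hat g|^2\le1/n$ and $\varsigma\ge1/(2n)$. □

Table 1 compares this bound with Theorems 10 and 16. The inconsistency statements hold because the Fourier transform of a compactly supported density is nonzero almost everywhere.

**Table 1.** Order of the mean integrated squared error for a compactly supported density in $B^u_{2,\infty}(\mathbb R)$, with $s$ and $\lambda$ as in Theorems 10 and 16

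| Errors | Any deterministic filter (lower bound) | $f_n^+$ (upper bound) |
|---|---|---|
| Uniform on $[0,1]$ | $n^{-1/2}$ if $\hat f(1)\ne0$ | $n^{-2u/(2u+3)}$ |
| Example (12) | inconsistent | $n^{-2u/(2u+3)}$ |
| Gaussian | $(\ln n)^{-u}$ if $e_f(t)\ge ct^{-2u}$ for large $t$ | $(\ln\ln n/\ln n)^{2u}$ |
| $(\sin\pi x)^2/(\pi x)^2$ | inconsistent | $(\ln\ln n/\ln n)^{2u}$ |

## 6. CONCLUSION

A nonnegativity constraint allows variational mollification to reconstruct frequencies that the errors suppress or remove. For the compactly supported classes of Theorem 12, it is asymptotically as informative as the support itself. For the errors covered by both Theorem 16 and Proposition 17, the same is true at the level of rates.

These results are asymptotic. In particular, the first-order constant in Theorem 12 does not depend on the scale of the errors, so it should not be read as a finite-sample approximation. We have not determined the exact constant for $a\le1$, made the constant of Proposition 15 explicit, or treated the case $s>u$.

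## APPENDIX A. Proofs of the Stability Inequalities

Throughout both appendices, $\psi$ is an even $C^\infty$ probability density supported in $B_{1/2}$, and $\sigma:=\hat\psi^2$. Thus $\sigma$ is a Schwartz function with spectrum in $B_1$, $0\le\sigma\le1$, and $1-\sigma(x)\le C|x|^2$.

The first lemma is a classical inequality of Wiener.

**LEMMA A.1.** *For $v\in L^2_+$, $T\ge1$, and $a>d/2$,*
$$\|v\|_{[T]}\le CT^{d/2}\|v\|_{[r_0]},\qquad\|v\|_{H^{-a}}\le C\|v\|_{[r_0]}.$$

**Proof.** Define $k\ge0$ by $\hat k=\mathbf 1_{B_{r_0/2}}*\mathbf 1_{B_{r_0/2}}$. For every $\xi_0$, we have $|(e^{2i\pi\langle\xi_0,\cdot\rangle}k)*v|\le k*v$. Plancherel's theorem gives $\int_{\xi_0+B_{r_0/2}}|\hat v|^2\le C\|v\|_{[r_0]}^2$. Both inequalities follow by summing over a sufficiently fine lattice of points $\xi_0$. □

The next lemma shows that $\|\gamma*h\|$ controls the moments of $h$ against a wide window. The window is modeled on the maximally flat filters of signal processing.

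**LEMMA A.2.** *Suppose that (10) holds. For every integer $N\ge1$, there is a Schwartz function $w$ with $0\le w\le1$ such that the following holds for every density $f\in L^2$, every $v\in L^2_+$, and $h=v-f$.*

*(a) For every polynomial $Q$ with $|Q(x)|\le(1+|x|)^N$ on $\mathbb R^d$,*
$$\Big|\int Qwh\Big|\le\Delta:=C^NN^{bN}\|\gamma*h\|.$$

*(b) For $T\ge1$ and $0\le j\le2N$,*
$$\|h\|_{[T]}\le CT^{d/2}\Big(\sup_{B_T}|\widehat{wh}|+\int\Big(\frac{C|x|}{N^b}\Big)^jf(x)\,\mathrm dx+\|\gamma*h\|\Big).$$

**Proof.** Let $R=2N^b/r_0$ and
$$w(x):=\sum_{i=N}^{2N}\binom{2N}i\sigma(x/R)^i\big(1-\sigma(x/R)\big)^{2N-i}.$$
This is a binomial tail probability, and a polynomial of degree $2N$ in $\sigma(x/R)$ without constant term. It is therefore a Schwartz function with values in $[0,1]$ and spectrum in $B_{2N/R}=B_{r_0N^{1-b}}$. Moreover,
$$w(x)\le\big(4\sigma(x/R)\big)^N\le C^N(1+|x|/R)^{-(d+1)N},$$
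$$1-w(x)\le\big(4-4\sigma(x/R)\big)^N\le(C|x|/R)^{2N}.$$

(a) The spectrum of $Qw$ lies in the same ball, and $\|Qw\|\le(CR)^NR^{d/2}\le C^NN^{bN}$. Plancherel's theorem and (10) give the claim.

(b) Write $h=h_1+(1-w)v$ with $h_1=wh-(1-w)f$. On $B_T$,
$$|\hat h_1|\le\epsilon:=\sup_{B_T}|\widehat{wh}|+\int(1-w)f.$$
Since $(1-w)v\ge0$, Lemma A.1 and (1) give
$$\|(1-w)v\|_{[T]}\le CT^{d/2}\|h-h_1\|_{[r_0]}\le CT^{d/2}(\|\gamma*h\|+\epsilon).$$
Finally, $1-w\le\min\{1,(C|x|/R)^{2N}\}\le(C|x|/R)^j$. □

**Proof of Proposition 3.** We use Lemma A.2 with $b=1$. It suffices to show that
$$\sup_{B_T}|\widehat{wh}|\le Ce^{-S(N)/3}+3e^N\Delta.\tag{A.1}$$
Indeed, $T=S(N)/30\le N$, so part (b) with a sufficiently large fixed $j$ then gives the result.

If $\Delta>e^{-N}$, then (A.1) follows from $|\widehat{wh}|\le\int w(v+f)\le2+\Delta$. Suppose now that $\Delta\le e^{-N}$. For a unit vector $\zeta$, let
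$$\phi(t):=\int e^{-it\langle\zeta,x\rangle}w(x)h(x)\,\mathrm dx.$$
Part (a) gives $|\phi^{(k)}(0)|\le e^{-N}$ for $0\le k\le N$. If $k'$ is the even element of $\{k,k+1\}$, then $|x|^{k'}$ is a polynomial of degree at most $N$. Since $v\ge0$, part (a) also gives
$$\int|x|^kwv\le\int(1+|x|^{k'})wv\le1+M_{k+1}+2\Delta.$$
Consequently, $\sup_t|\phi^{(k)}(t)|\le A_k:=5M_{k+1}$ for $0\le k\le N$.

We now follow Bang (1953). Let
$$\Psi(t):=\max_{0\le k\le N}\frac{|\phi^{(k)}(t)|}{e^kA_k},$$
so that $\Psi(0)\le e^{-N}$. Suppose that $\Psi(t_0)\le e^{-j}$, where $1\le j\le N$, and let $0\le\tau\le1/(e\rho_{j+1})$. The terms with $k\ge j$ never exceed $e^{-j}$. For $k<j$, Taylor's formula with the remainder bounded through $A_j$ gives
$$|\phi^{(k)}(t_0+\tau)|\le e^{-j}\sum_{i=0}^{j-k}e^{k+i}A_{k+i}\frac{\tau^i}{i!}\le e^{-j}e^kA_k\exp(e\rho_{j+1}\tau).$$
Thus $\Psi(t_0+\tau)\le e^{-(j-1)}$.

We iterate from $j=N$ down to $j_0+1$, where $j_0=\lfloor S(N)/3\rfloor$. This shows that $|\phi(t)|\le A_0e^{-j_0}$ for $0\le t\le(S(N)-j_0-1)/e$. For large $N$, this interval contains $[0,2\pi T]$, which proves (A.1). □

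For the next proof, we recall the Bernstein–Walsh–Siciak theorem (Siciak, 1981; see also Levenberg, 2006). If $V_K$ is continuous and $F$ is holomorphic on $\Omega=\{V_K<t\}$, then
$$\limsup_{k\to\infty}\operatorname{dist}_K(F,\mathcal P_k)^{1/k}\le e^{-t},$$
where $\operatorname{dist}_K$ is the uniform distance on $K$. By the uniform boundedness principle, for every $t'<t$,
$$\operatorname{dist}_K(F,\mathcal P_k)\le Ce^{-t'k}\sup_\Omega|F|,\tag{A.2}$$
with $C$ independent of $F$ and $k$. The function $V_K$ is continuous whenever the compact set $K$ is a union of closed real balls of positive radius (see Klimek, 1991, Chap. 5).

**Proof of Proposition 9.** We construct a polynomial approximation of a plane wave whose error is dominated, on all of $\mathbb R^d$, by a polynomial that is small on $K$.

*Step 1: approximation at half the frequency.* Choose $\omega_1>\omega$ and $t>0$ such that $|\operatorname{Im}z|<t/\omega_1$ on $\{V_K\le t\}$. By Definition 7, $V_{K_\delta}\uparrow V_K$ as $\delta\downarrow0$, so the compact sets $\{V_{K_\delta}\le t\}$ decrease to $\{V_K\le t\}$. We can thus fix $\delta>0$ such that $|\operatorname{Im}z|<t/\omega_1$ on $\Omega=\{V_{K_\delta}<t\}$.

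Write $N=2k+2$. Let $|\xi|\le\omega N/(2\pi)$, $y(z):=\pi\langle\xi,z\rangle$, and $0\le\tau\le1$. On $\Omega$, we have $|y|\le CN$ and $|e^{-i\tau y}|\le\exp((k+1)t\omega/\omega_1)$. Inequality (A.2), with $t\omega/\omega_1<t'<t$, yields
$$\operatorname{dist}_{K_\delta}(e^{-i\tau y},\mathcal P_k)+\operatorname{dist}_{K_\delta}(ye^{-i\tau y},\mathcal P_k)\le Ce^{-cN}.\tag{A.3}$$

*Step 2: a global majorant.* Let $\Pi$ be the orthogonal projection onto $\mathcal P_k$ in $L^2(K_\delta)$, and define
$$P_\tau:=\Pi e^{-i\tau y},\qquad D_\tau:=\partial_\tau P_\tau+iyP_\tau,\qquad G:=\int_0^1|D_\tau|^2\,\mathrm d\tau.$$
Then $P_0=1$, $D_\tau\in\mathcal P_{k+1}$, and $G$ is a nonnegative polynomial on $\mathbb R^d$ of degree at most $N$. On $K_\delta$,
$$D_\tau=i(I-\Pi)(ye^{-i\tau y})-iy(I-\Pi)e^{-i\tau y}.$$
Hence $\|D_\tau\|_{L^2(K_\delta)}\le Ce^{-cN}$ by (A.3), while $\|P_\tau\|_{L^2(K_\delta)}\le C$.

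Every point of $K$ is the center of a cube of fixed size contained in $K_\delta$. Expansion in Legendre polynomials on such a cube shows that, for $P\in\mathcal P_j$,
$$\sup_K|P|\le C(j+1)^d\|P\|_{L^2(K_\delta)},\qquad|P(x)|\le C^{j+1}(1+|x|)^j\|P\|_{L^2(K_\delta)}.$$
Therefore, for large $N$ and $\epsilon=e^{-cN}$ with a smaller $c$,
$$G\le\epsilon^2\ \text{ on }K,\qquad|P_1|^2+G\le C^N(1+|x|)^N\ \text{ on }\mathbb R^d.\tag{A.4}$$

Integrating $\partial_\tau(e^{i\tau y}P_\tau)=e^{i\tau y}D_\tau$ gives Duhamel's formula
$$P_1-e^{-iy}=\int_0^1e^{-i(1-\tau)y}D_\tau\,\mathrm d\tau.$$
Thus $|P_1-e^{-iy}|^2\le G$ everywhere on $\mathbb R^d$, and
$$|P_1^2-e^{-2iy}|\le2\sqrt G+G\le\epsilon+2G/\epsilon.\tag{A.5}$$

*Step 3: use of positivity.* Since $v\ge0$, we have $|h|\le v+f=h+2f$. By (A.5), (A.4), and Lemma A.2(a),
$$|\widehat{wh}(\xi)|\le\Big|\int P_1^2wh\Big|+\int(\epsilon+2G/\epsilon)\,w\,(h+2f)\le C^N\Delta+6\epsilon.$$
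We conclude with Lemma A.2(b) and $j=2N$. The integral appearing there is at most $(C/N^b)^{2N}\le e^{-N}$ for large $N$. □

The last proof of this appendix uses the Logvinenko–Sereda theorem (see Kovrijkine, 2001): if $\Gamma$ is thick, then $\|q\|\le C\|\hat q\|_{L^2(\Gamma)}$ for all $q\in L^2$ supported in a given ball.

**Proof of Proposition 15.** Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ near $K$. Write $h=h'+h''$ with $h'=\chi h$ and $h''\ge0$.

The function $k$ defined by $\hat k=(1+|\cdot|)^{-a}*\sigma$ has compact support, and $\hat k$ is comparable to $(1+|\xi|)^{-a}$. The Logvinenko–Sereda theorem, applied to $k*h'$, and Assumption 14 give
$$\|h'\|_{H^{-a}}\le C\|\gamma*h'\|\le C\|\gamma*h\|+C\|h''\|_{H^{-a}}.$$
By Lemma A.1 and (1),
$$\|h''\|_{H^{-a}}\le C\|h''\|_{[r_0]}\le C\|\gamma*h\|+C\|h'\|_{[r_0]}.$$
Together, these yield
$$\|h\|_{H^{-a}}\le C\|\gamma*h\|+C\|\chi h\|_{[r_0]}.\tag{A.6}$$

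Suppose that the proposition fails. There are then admissible functions $h_j$ with $\|h_j\|_{H^{-a}}=1$ and $\|\gamma*h_j\|\to0$. Along a subsequence, they converge weakly in $H^{-a}$ to some $h$. Convolution with $\gamma$ is bounded from $H^{-a}$ to $L^2$, so $\gamma*h=0$. Moreover, $h$ is a nonnegative distribution outside $K$.

The function $h*\psi$ belongs to $L^2$ and is nonnegative outside $K_1$. A positive multiple of it can therefore be written as $v-f$, with $v\in L^2_+$ and $f$ a compactly supported density in $L^2$. Since $\gamma*(v-f)=0$, Proposition 9 with $b=1$ and $N\to\infty$ shows that $h*\psi=0$. As $\hat\psi\ne0$ almost everywhere, $h=0$.

Weak convergence now implies that $\widehat{\chi h_j}\to0$ pointwise and boundedly on $B_{r_0}$. The right-hand side of (A.6) thus tends to zero along $(h_j)$, a contradiction. □

## APPENDIX B. Proofs of the Lower Bounds

**LEMMA B.1.** *Assumption 11 holds for the isotropic stable densities of index $a\in(0,2]$. It holds with $a=\infty$ for $\gamma(x)=(\sin\pi x)^2/(\pi x)^2$.*

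**Proof.** For the density $\phi$ of $N(0,\Sigma I)$ and $|\alpha|=k$, the Hermite norms give $\int|\partial^\alpha\phi|^2/\phi=\alpha!\,\Sigma^{-k}$. A stable density is a mixture of these over a random $\Sigma$ with $\mathrm Ee^{-t\Sigma}=\exp(-ct^{a/2})$. By convexity of $(x,y)\mapsto x^2/y$,
$$\int\frac{|\partial^\alpha\gamma|^2}\gamma\le k!\,\mathrm E\Sigma^{-k}=k\int_0^\infty t^{k-1}e^{-ct^{a/2}}\,\mathrm dt\le C^kk^{2k/a}.$$
Since $\gamma$ is continuous, positive, and radially decreasing, $\gamma*\mathbf 1_{B_r}\ge c\gamma$.

In the second case, $|\gamma(z)|\le Ce^{2\pi|\operatorname{Im}z|}(1+|z|)^{-2}$. Cauchy's estimate on circles of radius $k$ gives $|\gamma^{(k)}(x)|\le C^k(1+|x|)^{-2}$, whereas $\gamma*\mathbf 1_{B_r}\ge c(1+|x|)^{-2}$. □

**LEMMA B.2.** *Let $\mathcal F$ be a Sobolev class as in Theorem 12(i) or a nondegenerate class $\mathcal B_K(u,L)$, where $K$ need not be stable. Let $0<L'<L$, and let $K''\subset\operatorname{int}K$ be compact and nonempty. There exist $\epsilon_0>0$ and a density $f_0$, with $f_0\ge2\epsilon_0$ on $K''$, such that $f_0+h\in\mathcal F$ for every real $h$ supported in $K''$ with*
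$$\int h=0,\qquad\|h\|_\infty\le\epsilon_0,\qquad\|h\|_{H^u}\le L'.$$

**Proof.** Start from $f_*$, or from the smooth density given by nondegeneracy. Mix it with a small proportion of a smooth density supported in $K$ and positive on $K''$, and call the result $f_0$. In the Sobolev case, we can ensure that $\|f_0-f_*\|_{H^u}\le L-L'$, which suffices.

In the other case, $f_0$ is smooth and has norm less than $L$. Choose $t_0$ such that $(1+t)^ue_{f_0}(t)^{1/2}\le L-L'$ for $t\ge t_0$. The norm constraint on $f_0+h$ then holds for $t\ge t_0$. It holds for $t<t_0$ if $\epsilon_0$ is small, because $\|h\|\le C\epsilon_0$. □

**LEMMA B.3.** *Let $K'$ be compact, $\omega>\omega(K')$, and $\delta,u>0$. For all large $N$, there is a real smooth function $h_N$, supported in $K'_\delta$ and orthogonal to $\mathcal P_N$, such that*
$$\|h_N\|=1,\qquad\|h_N\|_{H^u}\le\Big(\frac{\omega N}{2\pi}\Big)^u,\qquad\|h_N\|_\infty=o(N^u).$$

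**Proof.** Fix $\omega(K')<\omega_1<\omega_2<\omega_3<\omega$. Choose a finite set $\Theta$ of vectors of length $\omega_2$ such that $\max_{\zeta\in\Theta}\langle\zeta,y\rangle\ge\omega_1|y|$ for all $y\in\mathbb R^d$.

*Step 1: a poorly approximable plane wave.* Let
$$\epsilon_N:=\max_{\zeta\in\Theta}\operatorname{dist}_{K'}\big(e^{-iN\langle\zeta,\cdot\rangle},\mathcal P_N\big)\le1.$$
We claim that $\epsilon_N=e^{-o(N)}$. Otherwise, $\epsilon_N\le e^{-c_0N}$ for some $c_0\in(0,1]$ and infinitely many $N$. For these $N$ and each $\zeta\in\Theta$, let $P$ be a best approximant, so that $|P|\le2$ on $K'$.

For a large fixed integer $M$, the Taylor polynomial $Q$ of degree $MN$ approximates $e^{-iN\langle\zeta,z\rangle}$ within $e^{-N}$ on the bounded set $\{V_{K'}\le1\}$. Hence $|P-Q|\le2e^{-c_0N}$ on $K'$. Put $t=c_0/M$. On $\{V_{K'}\le t\}$, Definition 7 gives $|P-Q|\le2$ and $|P|\le2e^{Nt}$, and therefore
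$$e^{N\langle\zeta,\operatorname{Im}z\rangle}\le3+2e^{Nt}.$$
Letting $N\to\infty$ shows that $\omega_1|\operatorname{Im}z|\le t$ on this set. This contradicts $\omega(K')<\omega_1$.

*Step 2: localization in frequency.* By the Hahn–Banach theorem, there is a complex measure $\mu$ on $K'$, of total variation one and annihilating $\mathcal P_N$, such that $|\hat\mu(\xi_N)|=\epsilon_N$ at a point with $|\xi_N|=\omega_2N/(2\pi)$. Define $q$ by
$$\hat q(\xi):=\hat\mu(\xi)\,\hat\psi\big(\delta(\xi-\xi_N)/N\big)^N.$$
Then $q$ is smooth, supported in $K'_{\delta/2}$, and orthogonal to $\mathcal P_N$. The Lipschitz constant of $\hat\mu$ is bounded independently of $N$, so $\|q\|^2\ge c\epsilon_N^{d+2}=e^{-o(N)}$.

Outside any neighborhood of the origin, $|\hat\psi|$ is bounded away from one and decays rapidly. Replace $q$ by its real or imaginary part, whichever has the larger norm, and normalize it. We obtain $\|q\|=1$ and, for every fixed $j$,
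$$\int_{|\xi|>\omega_3N/(2\pi)}(1+|\xi|)^{2j}|\hat q|^2\le C_je^{-cN}.\tag{B.1}$$
In particular, $\|q\|_\infty\le CN^d$.

*Step 3: reduction of the supremum norm.* Let $J=N^{4d}$ and
$$h:=J^{-1/2}\sum_{i=1}^J\eta_i\,q(\cdot-U_i),$$
with independent random signs $\eta_i$ and independent $U_i$ uniform on $B_{\delta/2}$. Then $\mathrm E\|h\|^2=1$ and $\mathrm Eq(x-U_i)^2\le C$. For fixed $p\ge4$, Rosenthal's inequality gives
$$\mathrm E|h(x)|^p\le C\big(1+J^{1-p/2}\|q\|_\infty^p\big)\le C.$$
Since $h$ is supported in $K'_\delta$ and $\mathrm E\|h\|^p\ge1$, some realization satisfies $1+\|h\|_{L^p}^p\le C\|h\|^p$. For this realization, $\|h\|\ge c$, and $h_N:=h/\|h\|$ is bounded in $L^p$.

As $|\hat h_N|\le C\sqrt J\,|\hat q|$, the bound (B.1) also holds for $h_N$. It implies the required $H^u$ bound, as well as $\|\nabla h_N\|_\infty\le CN^{d+1}$. Finally, integration near a maximum point gives
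$$\|h_N\|_\infty^{p+d}\le C\|h_N\|_{L^p}^p\|\nabla h_N\|_\infty^d\le CN^{d(d+1)}.$$
It suffices to choose $p$ with $d(d+1)<u(p+d)$. □

**Proof of the lower bounds in Theorem 12.** Fix $\omega>\omega(K)$, $L'<L$, and $\epsilon>0$. By stability, there are a compact set $K'$ and $\delta>0$ with $\omega(K')<\omega$ and $K'_\delta\subset\operatorname{int}K$. After a translation, $0\in K'$. Take $f_0$ from Lemma B.2 with $K''=K'_\delta$, and set
$$b=1-\frac1a,\qquad N=\Big\lceil\frac{(1+\epsilon)\ell_n}{2b}\Big\rceil,\qquad h=L'\Big(\frac{\omega N}{2\pi}\Big)^{-u}h_N.$$
By Lemmas B.2 and B.3, $f_\pm:=f_0\pm h\in\mathcal F$ for large $n$.

We bound the $\chi^2$-divergence by moment matching, as Wu and Yang (2020) do for Gaussian errors. Since $a>1$, the density $\gamma$ is entire, and
$$\gamma*h=\sum_{|\alpha|>N}\frac{\partial^\alpha\gamma}{\alpha!}\int(-x)^\alpha h(x)\,\mathrm dx.$$
We have $\gamma*f_0\ge c\,\gamma*\mathbf 1_{B_\delta}$. Minkowski's inequality and (11) therefore give
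$$\int\frac{(\gamma*h)^2}{\gamma*f_0}\le\Big(\sum_{k>N}\frac{C^kk^{k/a}}{k!}\Big)^2\le C^NN^{-2bN}=n^{-1-\epsilon+o(1)}.$$
The total variation distance between the laws of the sample under $f_+$ and $f_-$ thus tends to zero.

Every estimator satisfies $\|\tilde f_n-f_+\|^2+\|\tilde f_n-f_-\|^2\ge2\|h\|^2$. Integrating against the minimum of the two laws yields $R_n(\mathcal F)\ge(1-o(1))\|h\|^2$. Hence
$$\liminf_{n\to\infty}(T_n^*)^{2u}R_n(\mathcal F)\ge L'^2\Big(\frac{\omega(K)}{(1+\epsilon)\omega}\Big)^{2u}.$$
Let $L'\uparrow L$, $\omega\downarrow\omega(K)$, and $\epsilon\downarrow0$. □

In the two remaining proofs, we translate $K$ so that $B_{3\delta}\subset\operatorname{int}K$ for some $\delta>0$, and we take $f_0$ from Lemma B.2 with $K''=B_{3\delta}$.

**Proof of the lower bound in Proposition 13.** Let $\chi$ be even and smooth, equal to one on $B_\delta$ and supported in $B_{2\delta}$. Let $k=\lceil2\ln n\rceil$, and define $\chi_k$ by $\hat\chi_k(\xi)=\hat\chi(\xi)\hat\psi(\delta\xi/k)^k$. Then $\chi_k=1$ on $B_{\delta/2}$, its support lies in $B_{3\delta}$, it is bounded in $H^u$ and in $L^\infty$, and $\|\partial_1^j\chi_k\|_{L^1}\le C(Ck)^j$ for $j\le k$.

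Set $h(x)=cT^{-u}\chi_k(x)\sin(2\pi Tx_1)$. For small $c$ and large $T$, we have $f_0\pm h\in\mathcal F$ and $\|h\|\ge c'T^{-u}$. By (11) and the Cauchy–Schwarz inequality, $\|\partial_1^j\gamma\|_{L^1}\le(Ck^{1/a})^j$ for $j\le k$. Since $a\le1$, integrating by parts $k$ times gives
$$\|\gamma*h\|_{L^1}\le(C_2k^{1/a}/T)^k.$$
With $T=eC_2k^{1/a}$, this is at most $n^{-2}$. The two-point argument above yields $R_n(\mathcal F)\ge c(\ln n)^{-2u/a}$. □

**Proof of Proposition 17.** Adding independent noise cannot reduce the minimax risk, so we may assume that $\gamma=\gamma_0$. Let $\chi\in C_c^\infty((0,1)^d)$ be real and nonzero, with vanishing moments up to order $\lceil a\rceil$. Let $T=n^{1/(2u+2a+d)}$, and consider those functions $h_j(x)=cT^{-u}\chi(Tx-j)$, $j\in\mathbb Z^d$, that are supported in $B_\delta$. Their number is of order $T^d$.

For small $c$, all the functions $f_0+\sum_j\pm h_j$ belong to $\mathcal B_K(u,L)$ and are at least $f_0/2$. Each $\|h_j\|^2$ is of order $T^{-2u-d}$, while
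$$\|\gamma*h_j\|^2\le Cc^2T^{-2u-2a-d}=Cc^2/n.$$
The continuous function $\gamma*f_0$ is positive on the compact set $\operatorname{supp}\gamma+B_\delta$, which contains the support of $\gamma*h_j$. Changing one sign therefore produces a $\chi^2$-divergence of at most $Cc^2/n$ per observation. Assouad's lemma (see Tsybakov, 2009, Chap. 2) gives a risk of order at least $T^d\,T^{-2u-d}=T^{-2u}$. □
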